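# Spectral Bias on Every Dataset: A Sharp Curse of Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is uniform on a sphere in $\mathbb R^m$, a generic feature of degree $\ell$ takes about $m^\ell/\ell!$ samples to learn. Real data lacks this symmetry, and the spectral bias bounds available for arbitrary training sets measure error on an idealized test distribution. We bound the error on the data distribution itself. If a distribution has rate–distortion dimension $m$ at distortion $\delta$, then every learner with $P$ samples has error at least $\delta^\ell(1-\ell!P/m^\ell-o_m(1))$ on a random feature of degree $\ell$. The only assumption is bounded support, the ambient dimension does not enter, and the round sphere attains the bound. The proof shows that every distribution is a mixture of pieces that polynomial kernels cannot tell from Gaussians. We also determine exactly which sequences of sample complexity exponents can occur across degrees.

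## 1 Introduction

Kernel ridge regression (KRR) and Gaussian process regression learn some functions from far fewer samples than others. This spectral bias is governed by the eigenvalues of the kernel on the data distribution (Canatar et al., 2021; Simon et al., 2023). For dot-product kernels, which include those of wide fully connected networks, symmetry gives the eigenvalues on the uniform sphere in $\mathbb R^d$. There, degree $\ell$ costs about $d^\ell/\ell!$ samples (Ghorbani et al., 2021; Xiao et al., 2022).

Lavie & Ringel (2024) asked how much of this survives on real data. They proved that the symmetric spectrum limits what KRR learns from any training set, provided the predictor is tested on the symmetric measure $q$. They also cautioned that a feature can be unlearnable in this sense and yet be predicted well on the data distribution $p$. Their passage from $q$ to $p$ uses density ratios, which are typically exponentially large or infinite in high dimension. Their experiments suggest a stronger statement. After reducing image datasets to roughly their intrinsic dimension, they saw regular gaps between the sample complexities of successive degrees *on the test set itself*.

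This paper proves such a statement for all data distributions. We measure intrinsic dimension by the slope of Shannon's rate–distortion function. An optimal lossy code splits any distribution into subgaussian pieces. A slightly perturbed code makes the higher moments of these pieces Gaussian as well, and the symmetric eigenvalue then reappears with its exact constant.

**The contributions of this paper are:**

- A lower bound on the in-distribution error, valid for every bounded distribution and every learner, and asymptotically attained by the sphere (Theorem 3.1).
- A decomposition of every distribution on the unit ball of $\mathbb R^d$ into pieces with Gaussian kernel spectra, at a cost of $o(d)$ nats (Theorem 3.4).
- A complete description of the possible gaps between degrees. Each degree multiplies the sample complexity by at least the intrinsic dimension and by at most the previous factor, and there is no other constraint on the exponents (Theorem 3.5).
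- Applications to exponentially large density ratios and to sparse parities with correlated inputs.

### 1.1 Related Works

*Spectral bias beyond the sphere.* Polynomial barriers and spectral asymptotics have been extended to data built from independent coordinates (Donhauser et al., 2021; Dubova et al., 2023) and to hypercontractive eigenfunctions (Mei et al., 2022). Karkada et al. (2025) and Rizzi et al. (2026) treat anisotropic Gaussians, and the former find empirically that images behave similarly. Each of these theorems assumes a model of the data or of its eigenfunctions. General lower bounds in terms of eigenvalue tails (Micchelli & Wahba, 1981; Kamath et al., 2020) need no model, but leave the tail to be estimated. We supply that estimate.

*Intrinsic dimension.* Hamm & Steinwart (2021) and Takhanov (2026) show that low intrinsic dimension yields fast rates as $P\to\infty$. In the other direction, an $m$-dimensional variety classically carries at least $\binom{m+\ell}{\ell}$ independent polynomials of degree at most $\ell$; see Altschuler & Parrilo (2021) for Hilbert functions in kernel approximation. That count does not control the size of the eigenvalues, so it gives no quantitative error bound. Our theorem can be read as a robust version of it.

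*Decomposing measures.* Eldan (2020) and El Alaoui & Montanari (2022) split a measure into pieces of small covariance at a small information cost. We need control of all moments. We start from the optimality conditions for rate–distortion codes and mixture likelihoods (Csiszár, 1974; Lindsay, 1983; Rose, 1994). We combine them with the likelihood ratio calculation familiar from the low-degree method (Kunisky et al., 2019) and with the chaos inequality of Latała (2006). The von Neumann entropy of kernel operators, used for Theorem 3.5, is studied by Bach (2023).

## 2 In-Distribution Learnability

Let $p$ be a compactly supported distribution on $\mathbb R^d$. A *random feature of degree $\ell$* is
$$y(x)=\langle G,x^{\otimes\ell}\rangle ,$$
where the tensor $G$ has independent standard Gaussian entries. Its covariance is $(x\cdot x')^\ell$. A learner knows $p$ and sees $y$ at $P$ independent inputs $x_\mu\sim p$. Let $\mathcal E_\ell(P)$ be the least value of $\mathbb E(\hat f(x)-y(x))^2$ over all learners, with the test point $x$ also drawn from $p$. For unit-norm data, $1-\mathcal E_\ell(P)$ is the learnability $\mathbb E[y\hat f]$ of the optimal predictor.

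For a random vector $\xi$, define
$$\operatorname{Tail}_P(\xi)=\min_{\dim W\le P}\mathbb E\operatorname{dist}(\xi,W)^2=\sum_{i>P}\eta_i, \tag{1}$$
where $W$ ranges over linear subspaces and $\eta_1\ge\eta_2\ge\cdots$ are the eigenvalues of $\mathbb E\xi\xi^\top$. The first expression shows that the tail does not increase under orthogonal projection, and that it is at least the average of the conditional tails given any other variable.

The labels reveal exactly the projection of $G$ on the span of the $x_\mu^{\otimes \ell}$, and the rest of $G$ is independent of them. Hence
$$\mathcal E_\ell(P)=\mathbb E\operatorname{dist}\big(x^{\otimes\ell},\operatorname{span}_\mu x_\mu^{\otimes\ell}\big)^2\ \ge\ \operatorname{Tail}_P(x^{\otimes\ell}). \tag{2}$$

### 2.1 Interpreting the Tail

A lower bound on the tail applies to all algorithms, including networks that learn features. It remains valid with label noise, and for any training inputs chosen independently of the target.

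For predictors that are linear in the labels, such as KRR with any kernel and ridge, the error depends only on the covariance of the target. The target then need not be Gaussian. For example, take unit-norm data, $d\ge3$, and a randomly rotated spherical harmonic of degree $\ell$ with $\mathbb E_q y^2=1$. Its feature vector is the normalized traceless part of $x^{\otimes\ell}$. That part has squared norm $\prod_{i<\ell}\frac{d-2+i}{d-2+2i}\ge1-\ell^2/d$, so the bound loses at most $\ell^2/d$.

By (1), the eigenvalue tail on $p$ of a kernel $\sum_\ell a_\ell(x\cdot x')^\ell$ with $a_\ell\ge0$ is at least $\sum_\ell a_\ell\operatorname{Tail}_P(x^{\otimes\ell})$.

Some averaging over targets is unavoidable, since $p$ could be supported on the zero set of a given target.

### 2.2 Intrinsic Dimension

The rate–distortion function of $p$, in nats, is
$$R(\delta)=\inf\{I(x;Z):\ \mathbb E|x-\mathbb E[x|Z]|^2\le\delta\}.$$
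It is convex and nonincreasing.

**Definition 2.1.** The *intrinsic dimension of $p$ at distortion $\delta>0$* is $m(\delta)=-2\delta R'(\delta)$, where $R'$ is the left derivative.

Thus $m(\delta)$ is the number of extra nats needed per unit increase in the logarithm of the resolution $\delta^{-1/2}$. For a Gaussian with covariance eigenvalues $\gamma_i$, it is the effective dimension $\sum_i\min(\gamma_i/\theta,1)$, where $\delta=\sum_i\min(\gamma_i,\theta)$. For data in the unit ball, $R(1)=0$ and
$$2R(e^{-T})=\int_0^T m(e^{-t})\,dt . \tag{3}$$
So the average of $m$ over scales tends to the information dimension, when the latter exists (Kawabata & Dembo, 1994). No manifold structure is assumed, and $p$ may be discrete.

## 3 A Dataset-Universal Bound on In-Distribution Learnability

**Theorem 3.1.** Let $p$ be any compactly supported distribution, let $\delta>0$, and let $1<m\le m(\delta)$. For all $\ell\ge1$ and $P\ge0$,
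$$\mathcal E_\ell(P)\ \ge\ \operatorname{Tail}_P(x^{\otimes\ell})\ \ge\ \delta^\ell\Big(1-\frac{\ell!\,P}{m^\ell}-C_\ell\,m^{-1/12}\Big), \tag{4}$$
where $C_\ell$ depends only on $\ell$. In addition, with explicit constants,
$$\operatorname{Tail}_P(x^{\otimes\ell})\ \ge\ \delta^\ell\Big(1-\frac1m\Big)^{\ell}\left(1-\sqrt{\frac{2^{\ell+1}\,\ell!\,P}{(m-1)^\ell}}\right). \tag{5}$$

The proof is in Appendix A. The data enters only through $m$ and $\delta$, and one may choose the most favorable $\delta$.

**Corollary 3.2.** Reaching error $\varepsilon\delta^\ell$ on a random feature of degree $\ell$ requires
$$P\ \ge\ \big(1-\varepsilon-C_\ell m^{-1/12}\big)\,\frac{m^\ell}{\ell!}.$$

Neither the prefactor nor the slope in (4) can be improved.

**Proposition 3.3.** Let $p$ be uniform on the sphere of radius $\sqrt\delta$ in $\mathbb R^m$, with $m\ge2$. Then $m(\delta)=m$, and for $P\le m^\ell/\ell!$,
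$$\mathcal E_\ell(P)\le\delta^\ell\Big(1-\frac{\ell!\,P}{m^\ell}+\frac{2\ell^2}{m}\Big).$$

Among all distributions with a given intrinsic dimension at a given distortion, the symmetric one is therefore asymptotically the easiest.

### 3.1 Where the Symmetry Comes From

The exact constant in (4) reflects a structural fact about high-dimensional distributions.

**Theorem 3.4.** Every distribution $p$ on the unit ball of $\mathbb R^d$, $d\ge2$, is a mixture $p=\int p_z\,\pi(dz)$ with $I(x;Z)\le d/\log d$ and the following property. For $\pi$-almost every $z$, the Gaussian $\gamma_z$ with the mean and covariance of $p_z$ satisfies, for all $i,j\ge0$,
$$\big\|\mathbb E_{p_z}x^{\otimes i}(x^{\otimes j})^\top-\mathbb E_{\gamma_z}x^{\otimes i}(x^{\otimes j})^\top\big\|_{\rm tr}\ \le\ C_{i+j}\,d^{-1/13}.$$

The proof is in Appendix B. The norm is the trace norm, so any fixed polynomial dot-product kernel has the same eigenvalues on $p_z$ and $\gamma_z$, up to a total error $O(d^{-1/13})$.

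The information budget is what gives the statement content. With a large multiple of $d$ nats, the pieces could shrink almost to points. With $o(d)$ nats, they retain all but $o(d)$ of the information in the data.

### 3.2 The Gaps Between Degrees

Theorem 3.1 uses one scale at a time. To combine scales, let $p$ be supported on the unit sphere of $\mathbb R^d$, and let $\delta_*(R)$ be the least distortion at rate $R$. Define
$$\log P_\ell=\int_1^\infty\mathcal E_\ell(\lfloor t\rfloor)\frac{dt}{t},\qquad \log m_*=\int_1^d\delta_*(R)\frac{dR}{R}.$$
Here $P_\ell$ is the geometric mean of the sample sizes at which the variance of the feature is learned, and $P_0=1$. Likewise, $m_*$ is the geometric mean of the rates, clipped to $[1,d]$, at which the variance of the input is described. Write
$$P_\ell/P_{\ell-1}=d^{\,s_\ell},\qquad m_*=d^{\,s_*}.$$

**Theorem 3.5.** Fix $L\ge1$. As $d\to\infty$, uniformly over $p$, each of the inequalities
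$$1\ \ge\ s_1\ \ge\ s_2\ \ge\ \cdots\ \ge\ s_L\ \ge\ s_*\ \ge\ 0 \tag{6}$$
holds up to $o(1)$. Moreover, $s_1=-\operatorname{tr}(\Sigma\log\Sigma)/\log d+o(1)$, where $\Sigma=\mathbb E xx^\top$. Conversely, any numbers satisfying (6) are the limits of $(s_1,\dots,s_L,s_*)$ along some sequence of distributions.

The proof is in Appendix C. At the level of exponents, the first gap is the effective rank seen by PCA. Later gaps can only shrink, and they never fall below the intrinsic dimension. When the effective rank and $m_*$ have the same exponent, all gaps are equal, as they are on the sphere.

## 4 Vignettes

### 4.1 Exponentially Large Importance Ratios

Let $q$ be uniform on the unit sphere and suppose $\mathrm{KL}(p\|q)\le\kappa d$ for a fixed $\kappa>0$. This holds whenever the expected importance ratio $\mathbb E_p[p/q]$ is at most $e^{\kappa d}$. Appendix D shows that
$$R(\delta)\ge\tfrac{d-1}{2}\log\tfrac1\delta-\kappa d. \tag{7}$$
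Fix $\beta\in(0,1)$ and take $T=2\kappa/(1-\beta)$ in (3). Some $\delta\ge e^{-T}$ then has $m(\delta)\ge\beta d-1$. For $P\le\alpha d^\ell/\ell!$ with $\alpha<\beta^\ell$, Theorem 3.1 gives
$$\mathcal E_\ell(P)\ge e^{-2\kappa\ell/(1-\beta)}\big(1-\alpha\beta^{-\ell}\big)-o(1).$$

For every $\alpha<1$, the error thus stays above a positive constant as $d\to\infty$. It vanishes at $P=\binom{d+\ell-1}{\ell}$, because $p$ has a density and the sample tensors then span all symmetric tensors almost surely. So an importance ratio as large as $e^{\kappa d}$ leaves the threshold for vanishing error at $(1+o(1))d^\ell/\ell!$.

### 4.2 Sparse Parities with Correlated Inputs

Let $p$ be any distribution on $\{\pm1\}^d$ with entropy at least $hd$, where $h>0$. Let $y=x_{i_1}\cdots x_{i_\ell}$ with independent uniform indices. Its covariance is $(x\cdot x'/d)^\ell$, so we apply Theorem 3.1 to $x/\sqrt d$.

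A random sign with variance $v$ has entropy at most $\sqrt v$. Subadditivity of entropy and Jensen's inequality give $R(\delta)\ge d(h-\sqrt\delta)$. By (3), some $\delta\ge h^2/4$ has $m(\delta)\ge m:=hd/\log(4/h^2)$. If $m\ge2$, then by (5), KRR with any kernel has average error at least $\frac12(h^2/8)^\ell$ on $p$ as long as
$$P\le\frac{(m-1)^\ell}{2^{\ell+3}\,\ell!}.$$
A positive entropy rate therefore forces $\Omega(d^\ell)$ samples, whatever the correlations, even if the kernel is designed for $p$.

## 5 Outlook

The spectral bias of the sphere is a lower bound on in-distribution difficulty for all data, once the dimension is taken to be the intrinsic one.

Our results have limits. The constant $C_\ell$ is not explicit and the exponent $1/12$ is not optimized, so at moderate $m$ only (5) gives usable numbers. We report no experiments, and estimating $m(\delta)$ from samples is a separate problem. Two questions remain open: the least information needed in Theorem 3.4, and the analogue of $m(\delta)$ for the permutation symmetries of transformers.

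## A Proof of the Main Theorem

Constants $C$ depend only on the degree or tensor order. A random vector $u$ is *$\theta$-subgaussian* if $\mathbb Ee^{v\cdot u}\le e^{\theta|v|^2/2}$ for all $v$. Such a vector has mean zero and covariance at most $\theta I$, and (Boucheron et al., 2013, Theorem 2.1)
$$\mathbb E(v\cdot u)^{2j}\le2^{j+1}j!\,\theta^j|v|^{2j}. \tag{8}$$

Theorem 3.1 is invariant under rescaling $x$, so in proving it we take $\delta=m$. Convexity of $R$ and $m\le m(\delta)$ then give
$$R(\delta')\ge R(m)+\tfrac12(m-\delta')\qquad(0\le\delta'\le m). \tag{9}$$

For a mixture $p=\int p_z\,\pi(dz)$, let $w$ be the mean of $p_z$, and put
$$u=x-w,\qquad m_z=\mathbb E_{p_z}|u|^2,\qquad \bar m=\mathbb E_\pi m_z.$$
Let $\tilde u$ be the projection of $u$ on $w^\perp$. It is also the projection of $x$, so the two properties following (1) give
$$\operatorname{Tail}_P(x^{\otimes\ell})\ge\mathbb E_\pi\operatorname{Tail}_P(\tilde u^{\otimes\ell}\mid z). \tag{10}$$
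If $u$ is $\theta$-subgaussian, then so is $\tilde u$, and $\mathbb E_{p_z}|\tilde u|^2\ge m_z-\theta$.

### A.1 Optimal codes

The first lemma is the classical optimality condition (Csiszár, 1974; Lindsay, 1983).

**Lemma A.1.** Let $z$ range over a locally compact separable metric space. Let $c_z(x)\ge0$ be jointly continuous, and tend to infinity uniformly on $\operatorname{supp}p$ as $z$ leaves compact sets. Then some mixture $p=\int p_z\,\pi(dz)$ minimizes $I(x;Z)+\mathbb Ec_Z(x)$ over all joint laws with $x\sim p$. For $\pi$-almost every $z$, it satisfies
$$\mathbb E_{p_z}e^{c_z-c_{z'}}\le1\qquad\text{for all }z'. \tag{11}$$

*Proof.* Add a point at infinity with $e^{-c}=0$, and put $W_\pi(x)=\int e^{-c_z(x)}\pi(dz)$. The functional $\mathbb E_p\log W_\pi$ is upper semicontinuous on the compact set of probability measures, so it has a maximizer $\pi$. This maximizer has no mass at infinity, since removing that mass and renormalizing would increase the functional. Hence $W_\pi$ is continuous and positive on $\operatorname{supp}p$.

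Differentiating toward a point mass at $z'$ gives $\mathbb E_p[e^{-c_{z'}}/W_\pi]\le1$. The $\pi$-average of the left side is $1$, so equality holds $\pi$-almost everywhere. Thus $p_z=e^{-c_z}p/W_\pi$ are probability measures that average to $p$ and satisfy (11).

Their objective value is $-\mathbb E_p\log W_\pi$. By the Gibbs variational principle, a joint law with $Z$-marginal $\pi'$ has value at least $-\mathbb E_p\log W_{\pi'}$, which is no smaller. ∎

Take $z=w\in\mathbb R^d$ and $c_w=|x-w|^2/(2\theta)$. With $w'=w+\theta v$, condition (11) says exactly that $x-w$ is $\theta$-subgaussian under $p_z$. In particular, $w$ is the mean of $p_z$. We call this mixture the *code at level $\theta$*. Comparison with a constant $Z$ shows that it has $I(x;Z)\le\mathbb E|x|^2/(2\theta)$.

### A.2 Proof of (5)

Take the code at a level $\theta>1$. By optimality,
$$R(\bar m)+\frac{\bar m}{2\theta}\le R(m)+\frac m{2\theta}.$$
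Together with (9), this forces $\bar m\ge m$.

Within a piece, let $\rho=\mathbb E(\tilde u\tilde u^\top)^{\otimes\ell}$ and $X_z=\operatorname{tr}\rho=\mathbb E|\tilde u|^{2\ell}$. For an independent copy $\tilde u'$, (8) gives
$$\|\rho\|_F^2=\mathbb E(\tilde u\cdot\tilde u')^{2\ell}\le2^{\ell+1}\ell!\,\theta^\ell X_z.$$
The top $P$ eigenvalues sum to at most $\sqrt P\|\rho\|_F$. So the conditional tail is at least $X_z-\sqrt{AX_z}$, where $A=2^{\ell+1}\ell!\,\theta^\ell P$.

The function $X-\sqrt{AX}$ is convex, and increasing for $X\ge A$. By Jensen's inequality, $\mathbb E_\pi X_z\ge(m-\theta)^\ell$ for $\theta<m$. If the right side of (5) is positive, then $(m-\theta)^\ell>A$ for $\theta$ close to $1$. Applying (10) and letting $\theta\downarrow1$ proves (5). ∎

### A.3 A perturbed code

**Lemma A.2.** Let $p$ be compactly supported and let $m$ exceed an absolute constant. Put $\epsilon=m^{-1/6}$ and $r=m^{1/3}$. There is a mixture in which almost every piece satisfies the following, for some $M$ with $m\le M\le\max(4m,2m_z)$:

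- **(S)** $u$ is $\theta$-subgaussian, where $\theta=(1-\sqrt\epsilon-\epsilon)^{-1}\le2$.
- **(Q)** $\operatorname{Var}(u^\top Hu)\le8\epsilon^{-1}\|H\|_F^2$ for every matrix $H$.
- **(N)** $\mathbb E\exp(r|u|^2/M)\le e^{2r}$.

Moreover,
$$I(x;Z)+\tfrac12(1-\sqrt\epsilon-\epsilon)\,\bar m\le R(m)+\tfrac12(1-\sqrt\epsilon+2\epsilon)\,m. \tag{12}$$

*Proof.* Let $z=(w,B,b)$, where $B$ is symmetric with $\|B\|_{\rm op}\le\epsilon$, and $0<b\le\epsilon$. Put $A=(1-\sqrt\epsilon+b)I+B\succeq\theta^{-1}I$ and $u=x-w$. Apply Lemma A.1 to
$$c_z(x)=\tfrac12u^\top Au+\frac{\|B\|_F^2}{\epsilon}+\frac{\epsilon^2m}{2b}.$$
Comparison with $Z=(\hat x,0,\epsilon)$, where $\hat x$ is a nearly optimal reconstruction at distortion $m$, gives (12). We now vary each parameter in (11). By Jensen's inequality, (11) also implies $\mathbb E_{p_z}c_z\le\mathbb E_{p_z}c_{z'}$.

*Varying $w$.* Taking $w'=w+A^{-1}v$ gives $\mathbb Ee^{v\cdot u}\le e^{v^\top A^{-1}v/2}$. This proves (S). It also shows that $w$ is the mean and that $\Sigma=\mathbb Euu^\top\preceq2I$.

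*Varying $B$.* The matrix $B$ minimizes $\frac12\langle\Sigma,B\rangle+\|B\|_F^2/\epsilon$ over its range. The unconstrained minimizer $-\epsilon\Sigma/4$ has norm at most $\epsilon/2$. So it equals $B$, and $B$ is an interior point. For symmetric $H$ and small $t$, taking $B'=B-tH$ gives
$$\mathbb E\exp\Big(\tfrac t2\big(u^\top Hu-\langle\Sigma,H\rangle\big)\Big)\le\exp\big(t^2\|H\|_F^2/\epsilon\big).$$
The terms of order $t^2$ give (Q). A general $H$ can be symmetrized.

*Varying $b$.* Put $M=\epsilon^2m/b^2\ge m$. Taking $b'=b/2$ gives
$$\mathbb E\exp\big(\tfrac b4(|u|^2-2M)\big)\le1.$$
Since $bM/4\ge\epsilon m/4\ge r$, Jensen's inequality gives (N). If $b>\epsilon/2$, then $M<4m$. Otherwise $b'=2b$ is allowed, and comparing expected costs gives $M\le2m_z$. ∎

### A.4 The pieces have Gaussian moments

Let $T$ be a tensor of order $n$ and $\mathcal P$ a partition of its $n$ indices. Define $\|T\|_{\mathcal P}$ as the supremum of $\langle T,\bigotimes_{J\in\mathcal P}H_J\rangle$, where $H_J$ is a tensor on the indices in $J$ with unit Frobenius norm. Latała (2006, Theorem 1) proved that for independent standard Gaussian vectors $g_1,\dots,g_n$ and all $r\ge2$,
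$$\|\langle T,g_1\otimes\cdots\otimes g_n\rangle\|_{L^r}\le C_n\sum_{\mathcal P}r^{|\mathcal P|/2}\|T\|_{\mathcal P}. \tag{13}$$

**Lemma A.3.** Let $m$ be as in Lemma A.2, and let $u$ satisfy (S), (Q) and (N) with $M\ge m$. Let $g$ be the centered Gaussian with the same covariance $\Sigma$. Then for every $n\ge1$,
$$\|\mathbb Eu^{\otimes n}-\mathbb Eg^{\otimes n}\|_F\le C_n\,m^{-1/12}M^{n/4}.$$

*Proof.* By (N), $\operatorname{tr}\Sigma\le2M$, and so $\|\Sigma\|_F^2\le4M$. The vector $g$ satisfies (S) and (Q). It satisfies (N) with $e^{4r}$ on the right, because $\log\mathbb Ee^{\lambda|g|^2}\le2\lambda\operatorname{tr}\Sigma$ for $0\le\lambda\le1/8$. Below, $\xi$ denotes either $u$ or $g$, and $\xi'$ is an independent copy.

*Step 1: a crude bound.* By (8) and (N), $\mathbb E(\xi\cdot\xi')^{2j}\le CM^j$. For any $f\in L^2$, Cauchy–Schwarz gives
$$\|\mathbb E[f(\xi)\xi^{\otimes j}]\|_F^2=\mathbb E[f(\xi)f(\xi')(\xi\cdot\xi')^j]\le C\|f\|_2^2M^{j/2}. \tag{14}$$

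*Step 2: hiding $\xi$ in Gaussian noise.* Let $t=n^{-1}\sqrt{r/M}$. The law of $(g_i+\sqrt t\,\xi)_{i\le n}$ has density
$$\Lambda=\mathbb E_\xi\exp\sum_{i\le n}\big(\sqrt t\,\xi\cdot g_i-t|\xi|^2/2\big)$$
with respect to the law of $(g_i)_{i\le n}$. We have $\mathbb E\Lambda=1$ and, by (S) and (N),
$$\mathbb E\Lambda^2=\mathbb Ee^{nt\,\xi\cdot\xi'}\le\mathbb Ee^{n^2t^2|\xi|^2}\le e^{4r}.$$
Interpolation gives $\|\Lambda\|_{r/(r-1)}\le\|\Lambda\|_2^{2/r}\le e^4$. For every tensor $T$,
$$\mathbb E[\Lambda\,\langle T,g_1\otimes\cdots\otimes g_n\rangle]=t^{n/2}\langle T,\mathbb E\xi^{\otimes n}\rangle.$$
Hölder's inequality and (13) therefore give
$$|\langle T,\mathbb E\xi^{\otimes n}\rangle|\le CM^{n/4}\sum_{\mathcal P}r^{(2|\mathcal P|-n)/4}\|T\|_{\mathcal P}.$$
Take $T=\mathbb Eu^{\otimes n}-\mathbb Eg^{\otimes n}$ and apply this for both choices of $\xi$. With $\tau=\|T\|_F/M^{n/4}$, we obtain
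$$\tau^2\le C\sum_{\mathcal P}r^{(2|\mathcal P|-n)/4}\,\frac{\|T\|_{\mathcal P}}{M^{n/4}}. \tag{15}$$

*Step 3: three kinds of partition.* Note that $2|\mathcal P|-n=\sum_{J\in\mathcal P}(2-|J|)$.

Suppose $\mathcal P$ has $a\ge1$ singletons, so that $2|\mathcal P|-n\le a$. Apply (14) with $j=n-a$ and $f$ a product of $a$ unit linear forms. By (8), $\|f\|_2\le C$. Hence $\|T\|_{\mathcal P}\le CM^{(n-a)/4}$, and the term in (15) is at most $C(r/M)^{a/4}\le Cm^{-1/6}$.

Suppose $\mathcal P$ consists of pairs. Put $F_i=\xi^\top H_i\xi$ with $\|H_i\|_F=1$. The means $\mathbb EF_i=\langle\Sigma,H_i\rangle$ are the same for $u$ and $g$, and are at most $2\sqrt M$ in absolute value. We have
$$\mathbb E\prod_iF_i-\prod_i\mathbb EF_i=\sum_i\Big(\prod_{j<i}\mathbb EF_j\Big)\,\mathbb E\Big[(F_i-\mathbb EF_i)\prod_{j>i}F_j\Big].$$
By (Q), and (14) with $f=F_i-\mathbb EF_i$, each summand is at most $C\epsilon^{-1/2}M^{(n-2)/4}$ in absolute value. The term in (15) is thus at most $C(\epsilon M)^{-1/2}\le Cm^{-1/6}$.

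Otherwise $\mathcal P$ has no singleton and has a block of size at least three, so that $2|\mathcal P|-n\le-1$. Since $\|T\|_{\mathcal P}\le\|T\|_F$, the term is at most $r^{-1/4}\tau$.

Altogether $\tau^2\le C(m^{-1/6}+m^{-1/12}\tau)$, which gives $\tau\le Cm^{-1/12}$. ∎

### A.5 Proof of (4)

We may assume $\ell!P\le m^\ell$. By enlarging $C_\ell$, we may also assume that $m$ is large in terms of $\ell$. Take the mixture of Lemma A.2. If $\bar m<m$, then $I(x;Z)\ge R(\bar m)$, (9) and (12) give $\sqrt\epsilon\,(m-\bar m)\le3\epsilon m$. In all cases,
$$\bar m\ge(1-3m^{-1/12})\,m. \tag{16}$$

Fix a piece. Properties (S), (Q) and (N) pass to the projection $\tilde u$. Let $\tilde\Sigma\preceq\theta I$ be its covariance. Let $\rho=\mathbb E(\tilde u\tilde u^\top)^{\otimes\ell}$, and let $\rho_G$ be the same operator for $N(0,\tilde\Sigma)$.

Wick's formula writes $\rho_G$ as a sum over pairings of its $\ell$ row indices and $\ell$ column indices. Exactly $\ell!$ pairings join every row index to a column index, and each of these terms has operator norm at most $\theta^\ell$. Any other pairing has $j\ge1$ pairs within the rows and $j$ within the columns. Its term has trace norm
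$$\|\tilde\Sigma\|_F^{2j}(\operatorname{tr}\tilde\Sigma)^{\ell-2j}\le CM^{\ell-1}.$$
For a projector $\Pi$ of rank at most $P$, Lemma A.3 with $n=2\ell$ now gives
$$\operatorname{tr}\Pi\rho\le\ell!\,\theta^\ell P+CM^{\ell-1}+C\sqrt P\,m^{-1/12}M^{\ell/2}\le\ell!\,P+Cm^{-1/12}M^\ell.$$
Also $\operatorname{tr}\rho\ge(m_z-2)_+^\ell\ge m_z^\ell-CM^{\ell-1}$ and $M^\ell\le C(m^\ell+m_z^\ell)$. Hence
$$\operatorname{Tail}_P(\tilde u^{\otimes\ell}\mid z)\ge(1-Cm^{-1/12})\,m_z^\ell-\ell!\,P-Cm^{-1/12}m^\ell.$$
Averaging over $z$, and using $\mathbb E_\pi m_z^\ell\ge\bar m^\ell$, (16) and (10), proves (4). ∎

### A.6 Proof of Proposition 3.3

If $x$ is $\theta$-subgaussian, the Gibbs variational principle gives $\mathrm{KL}(p_z\|p)\ge|\mathbb E_{p_z}x|^2/(2\theta)$ for any mixture. Hence
$$R(\delta')\ge\frac{\mathbb E|x|^2-\delta'}{2\theta}. \tag{17}$$
Scale to $\delta=1$. The unit sphere is $1/m$-subgaussian, by comparison of moments with the Gaussian. Together with Shannon's upper bound $R(\delta')\le\frac m2\log(1/\delta')$, (17) gives $m(1)=m$.

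Let $T$ be a symmetric tensor and $g$ a standard Gaussian vector. Keeping only the top Hermite component gives $\mathbb E\langle T,g^{\otimes\ell}\rangle^2\ge\ell!\|T\|_F^2$. Since $\mathbb E|g|^{2\ell}\le(m+2\ell)^\ell$, we get
$$\mathbb E\langle T,x^{\otimes\ell}\rangle^2\ge\frac{\ell!\,\|T\|_F^2}{(m+2\ell)^\ell}.$$
For $P\le m^\ell/\ell!\le\binom{m+\ell-1}{\ell}$, the sample tensors are linearly independent almost surely. So (2) gives $\mathcal E_\ell(P)\le1-\ell!P/(m+2\ell)^\ell$, which implies the claim. ∎

## B Proof of Theorem 3.4

For bounded $d$, the trivial mixture suffices. Otherwise let $m=d/\log d$ and apply Lemma A.2 to $\sqrt m\,x$. For this variable $R(m)=0$, so (12) gives $I(x;Z)\le m$. Also $m_z\le m$, so $M\le4m$. In the original units, Lemma A.3 bounds the difference $T_n$ between the centered moment tensors of $p_z$ and $\gamma_z$ by
$$\|T_n\|_F\le Cm^{-1/12-n/4}.$$

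Expand $x=w+u$ in each of the $i+j$ tensor factors. The difference in the theorem becomes a sum of $2^{i+j}$ terms. Each is a tensor product of copies of $w$, where $|w|\le1$, with a matrix reshaping of some $T_n$, $n\le i+j$. Such a matrix has rank at most $d^{n/2}$. Its trace norm is therefore at most
$$C(d/m)^{n/4}m^{-1/12}\le Cd^{-1/13}.\qquad∎$$

## C Proof of Theorem 3.5

Let $\rho_\ell=\mathbb E(xx^\top)^{\otimes\ell}$, with eigenvalues $\eta_i$ summing to one. Let $S_\ell=-\sum_i\eta_i\log\eta_i$.

### C.1 Sample complexity is entropy

Let $\psi_i$ be the eigenfunctions of $(x\cdot x')^\ell$ on $p$. The coefficient $\mathbb E_p[y\psi_i]$ has mean square $\eta_i$. Its empirical estimate has mean squared error at most $1/P$, because $\mathbb Ey(x)^2=1$ for every $x$. Estimating only the coefficients with $\eta_i>1/P$ gives $\mathcal E_\ell(P)\le\sum_i\min(\eta_i,1/P)$. Integrating this bound and (2) yields
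$$\sum_i\eta_i\log i\le\log P_\ell\le S_\ell+2.$$
By $\eta_i\le1/i$ and Jensen's inequality,
$$0\le S_\ell-\sum_i\eta_i\log i\le\log\sum_{i\le d^\ell}\frac1i.$$
Thus $\log P_\ell=S_\ell+O(\log\log d)$. This gives the formula for $s_1$, and $s_1\le1+o(1)$.

Since $|x|=1$, the partial traces of $\rho_{\ell+1}$ are the operators $\rho_j$. Strong subadditivity (Lieb & Ruskai, 1973) states that $S(ABC)+S(B)\le S(AB)+S(BC)$. It gives $S_{\ell+1}-S_\ell\le S_\ell-S_{\ell-1}$, and hence $s_{\ell+1}\le s_\ell+o(1)$.

### C.2 The gaps are at least the intrinsic dimension

We show that for every fixed $\ell$, along any sequence of distributions,
$$S_\ell/\log d\ge\ell s_*-o(1). \tag{18}$$
This suffices. For $\ell>L$, concavity and $S_L\le L\log d$ give $s_L\ge(\ell s_*-L)/(\ell-L)-o(1)$, and $\ell$ is arbitrary.

Both sides of (18) are continuous under small displacements of the data points, so we may take $p$ finitely supported. By Carathéodory's theorem, the mixtures of Lemma A.1 can then be taken finite.

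*Nested codes.* Fix $J$ and put $\theta_j=d^{-j/J}$. Constants may now depend on $J$. For $j=1,\dots,J$ in turn, split every current piece by its code at level $\theta_j$, and let $\mathcal F_j$ be generated by the first $j$ labels. Let $\mathcal F_0$ be trivial, and let $\mathcal F_{J+1}$ be generated by all the labels and $x$. Put
$$\hat x_0=0,\qquad \hat x_j=\mathbb E[x|\mathcal F_j]\ \ (j\ge1),\qquad \Delta_j=\hat x_{j+1}-\hat x_j.$$
Then $x=\sum_{j=0}^J\Delta_j$ and $|\Delta_j|\le2$.

For $j\ge1$, Jensen's inequality shows that $\Delta_j$ is $\theta_j$-subgaussian given $\mathcal F_j$. In particular,
$$\mathbb E(\Delta_i\cdot\Delta_j)^2\le4\theta_j\to0\qquad(i<j). \tag{19}$$
For large $d$, the first $j$ labels carry at most $\sum_{i\le j}1/(2\theta_i)\le d^{j/J}$ nats. Therefore
$$\mathbb E|x-\hat x_j|^2\ge\delta_*(d^{j/J}). \tag{20}$$

*Products of increments are spread out.* For $\mathbf j\in\{0,\dots,J\}^\ell$, write $\Delta_{\mathbf j}=\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_\ell}$ and $|\mathbf j|=\sum_ij_i$. We claim that for every $K\ge1$ and every deterministic projector $\Pi$,
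$$\mathbb E\|\Pi\Delta_{\mathbf j}\|^2\le2K^{J+1}d^{-|\mathbf j|/J}\operatorname{rank}\Pi+C/K. \tag{21}$$

After reordering the factors, $\Delta_{\mathbf j}=\bigotimes_j\Delta_j^{\otimes a_j}$. Given $\mathcal F_j$, the second moment operator of $\Delta_j^{\otimes a_j}$ has squared Frobenius norm at most $C\theta_j^{a_j}$. This follows from (8) for $j\ge1$ and is trivial for $j=0$. Its eigenvalues above $K\theta_j^{a_j}$ therefore sum to at most $C/K$.

Let $\xi_j$ be $\Delta_j^{\otimes a_j}$ with those eigendirections projected out. Then $\xi_j$ is $\mathcal F_{j+1}$-measurable, and $\mathbb E[\xi_j\xi_j^\top|\mathcal F_j]\preceq K\theta_j^{a_j}I$. Conditioning successively from $j=J$ down to $j=0$ shows that $\bigotimes_j\xi_j$ has second moment at most $K^{J+1}d^{-|\mathbf j|/J}I$. It differs from $\Delta_{\mathbf j}$ by at most $C/K$ in mean square, because all factors are bounded. This proves (21).

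*Summing up.* Fix $\kappa\in[0,\ell]$, and let $\Pi$ project on the top $\lfloor d^\kappa\rfloor$ eigenvectors of $\rho_\ell$. Expand $x^{\otimes\ell}=\sum_{\mathbf j}\Delta_{\mathbf j}$. Letting $d\to\infty$ and then $K\to\infty$ in (21) shows that $\mathbb E\|\Pi\Delta_{\mathbf j}\|^2\to0$ whenever $|\mathbf j|>\kappa J$. By (19), distinct terms are asymptotically orthogonal. Hence
$$\operatorname{Tail}_{\lfloor d^\kappa\rfloor}(x^{\otimes\ell})\ge\sum_{|\mathbf j|>\kappa J}\mathbb E\|\Delta_{\mathbf j}\|^2-o(1).$$
Integrate over $\kappa\in[0,\ell]$ by dominated convergence. The left side integrates to $\sum_i\eta_i\log i/\log d\le S_\ell/\log d$. By (19), $\sum_j|\Delta_j|^2\to1$ boundedly in probability, so
$$\frac{S_\ell}{\log d}\ge\ell\sum_{j}\frac jJ\,\mathbb E|\Delta_j|^2-o(1)=\frac\ell J\sum_{j=1}^J\mathbb E|x-\hat x_j|^2-o(1).$$
We have $s_*=\int_0^1\delta_*(d^\beta)\,d\beta$, and $\delta_*\le1$ is nonincreasing. By (20), the right side is at least $\ell(s_*-1/J)-o(1)$. Letting $J\to\infty$ proves (18).

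### C.3 Every admissible sequence occurs

Given numbers satisfying (6), set $s_{L+1}=s_*$. Put $n_0=\lfloor d^{s_*}\rfloor$, and $n_i=\lfloor d^{s_i-s_{i+1}}\rfloor$ for $1\le i\le L$.

Choose $n_i^{\,i}$ independent uniform unit vectors in $\mathbb R^{n_i}$, and let $x_i$ be uniform on this set. Over the choice of the set,
$$\mathbb E\operatorname{tr}\rho_\ell^2\le n_i^{-i}+Cn_i^{-\ell}.$$
By Markov's inequality, some set satisfies this bound up to a constant for all $\ell\le L$. Since $-\log\operatorname{tr}\rho_\ell^2\le S_\ell\le\log\operatorname{rank}\rho_\ell$, that set has
$$S_\ell(x_i)=\min(\ell,i)\log n_i+O(1).$$
In the same way, a uniform unit vector $x_0\in\mathbb R^{n_0}$ has $S_\ell(x_0)=\ell\log n_0+O(1)$.

Take these vectors independent and put $x=x_0\otimes\cdots\otimes x_L$. This is a unit vector in dimension at most $d^{s_1}\le d$. Entropies add over independent tensor factors, so
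$$\frac{S_\ell-S_{\ell-1}}{\log d}\to s_*+\sum_{i=\ell}^L(s_i-s_{i+1})=s_\ell.$$

It remains to identify the intrinsic dimension. The vector $x$ is $1/n_0$-subgaussian, so (17) gives $\delta_*(d^\beta)\to1$ for $\beta<s_*$. The factors $x_1,\dots,x_L$ can be described exactly with $O(\log d)$ nats, and $x_0$ can be described to distortion $e^{-2R/n_0}$ with $R$ nats. So $\delta_*(d^\beta)\to0$ for $\beta>s_*$. Hence $\log m_*/\log d\to s_*$. ∎

## D Proof of (7)

Let $\Psi(\lambda)=\log\mathbb E_qe^{\lambda x_1}$. The radial function $v\mapsto\mathbb E_qe^{v\cdot x}$ equals its own Laplacian, so for $\lambda>0$,
$$0\le\Psi''=1-\Psi'^2-(d-1)\Psi'/\lambda.$$
At the point $a=\Psi'(\lambda)$, the Legendre transform $\Psi^*$ therefore has derivative $\lambda\ge(d-1)a/(1-a^2)$. Integrating gives $\Psi^*(a)\ge-\frac{d-1}2\log(1-a^2)$.

Consider any mixture with distortion at most $\delta$, and let $w$ be the mean of $p_z$. Then $\mathrm{KL}(p_z\|q)\ge\Psi^*(|w|)$ and $\mathbb E(1-|w|^2)\le\delta$. By Jensen's inequality,
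$$I(x;Z)+\mathrm{KL}(p\|q)=\mathbb E_\pi\,\mathrm{KL}(p_z\|q)\ge\tfrac{d-1}2\log\tfrac1\delta.\qquad∎$$
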